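# Extended sums of monotone operators and the Trotter–Lie formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We relate two ways of adding maximal monotone operators in a Hilbert space: the extended sum of Revalski and Théra, which is built from enlargements, and the Trotter–Lie product formula. We prove that if a closed version of the extended sum is maximal monotone, then the formula holds on the closure of its domain. This one condition covers both the case of a maximal pointwise sum and the case of two subdifferentials. If the space is infinite dimensional and the domains of the enlargements meet, the condition is also necessary for convergence to persist when the summands are consistently approximated and a constant is added. Under the same assumptions we compute exactly the worst asymptotic error of the approximating resolvents. For linear operators, Yosida approximations in varying Hilbert norms suffice to detect the lack of maximality.

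**Key words:** monotone operators, enlargements, extended sum, variational sum, product formulas

**2020 AMS Subject Classification:** 47H05, 47H20, 47J35, 49N15

## 1 Introduction

When the pointwise sum of two maximal monotone operators $A,B$ in a Hilbert space is not maximal, several substitutes compete for its place. The oldest is dynamical: one alternates the semigroups of $A$ and $B$ over short time intervals and takes the generator of the limit. Another is the variational sum of Attouch, Baillon and Théra [ABT], a limit of sums of Yosida approximations. A third is the extended sum of Revalski and Théra [RT], defined directly from the $\varepsilon$-enlargements of the operators. The extended sum is monotone [GLR] and is contained in the variational sum [G]. We are concerned here with its relation to the first construction.

Convergence of the Trotter–Lie products is classical in two different situations. In the first, $A+B$ or its closure is maximal. The linear result is due to Trotter [Tr], and nonlinear versions to Brezis and Pazy [BrP1, BrP2] and, for set-valued generators, to Kobayashi [Ko1, Ko2]. In the second, the operators come from energies, and the limit is governed by the sum of the energies even when $A+B$ is far from maximal. This is the theorem of Kato [Ka] (see also [Si], Section 18), extended to convex functions by Kato and Masuda [KaM]. These are also the two situations in which [RT] proves the extended sum to be maximal.

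We show that this is no coincidence. Let $E$ be the *closed extended sum* of $A$ and $B$, obtained by closing graphs rather than images in the definition of [RT]. If $E$ is maximal, the Trotter–Lie products converge to its semigroup on the closure of its domain (Theorem 4.3). Convergence persists if either semigroup is replaced by the resolvents of a *consistent* approximation of its generator, meaning one whose enlargements recover those of the generator at each point.

Our second main result is the converse. Suppose that the space is infinite dimensional, that the domains of some enlargements of $A$ and $B$ meet, and that $E$ is not maximal. Then, after a constant is added to $B$, there are consistent approximations whose product trajectories converge strongly for no initial point (Theorem 5.4). Both results follow from a description of all possible limits of the approximating resolvents (Theorems 4.2 and 5.2). The converse is a statement about stable convergence. It does not characterize convergence of the single unperturbed formula, which may hold when $E$ is not maximal (Remark 5.7).

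We work with the Fitzpatrick function [F], whose link with enlargements is due to Burachik and Svaiter [BuSv1]. Convex representations were used to study limits of operators in [PZ, GL]. For resolvents of the unperturbed operators our direct result is close to the inclusion proved in [G]. Semigroups require a further argument, since their trajectories need not be weakly equicontinuous.

Section 2 fixes the notation and quotes the results we use. In Section 3 we introduce the closed extended sum and a function which measures its lack of maximality. Section 4 contains the product formula, and Section 5 the converse.

## 2 Some preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is the identity, $\rightharpoonup$ denotes weak convergence and $\pi(z,v):=\langle z,v\rangle$. We write Gr, Dom and R for the graph, domain and range of an operator. By Minty's theorem, a monotone operator $A$ is maximal if and only if $\mathrm R(I+A)=H$.

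Let $A$ be maximal monotone. We put $J_A(\tau):=(I+\tau A)^{-1}$ and denote by $P_A$ the projection onto the closed convex set $\overline{\mathrm{Dom}(A)}$. On this set $-A$ generates a semigroup $S_A(t)$ of nonexpansive maps. For $x\in\mathrm{Dom}(A)$, the curve $y(t)=S_A(t)x$ is Lipschitz and $-y'(t)\in Ay(t)$ almost everywhere (see [Br]).

Put
$$e_A(z,v):=\sup\{\langle a-z,v-a^*\rangle:(a,a^*)\in\mathrm{Gr}(A)\}.$$
This function is nonnegative and vanishes exactly on $\mathrm{Gr}(A)$. The *$\varepsilon$-enlargement* of $A$ is $A^\varepsilon z:=\{v:e_A(z,v)\le\varepsilon\}$. The *Fitzpatrick function* $\varphi_A:=e_A+\pi$ is proper, convex and lower semicontinuous. Restricting the following supremum to $\mathrm{Gr}(A)$ shows that
$$\varphi_A^*(p,a):=\sup_{z,v}\{\langle z,p\rangle+\langle a,v\rangle-\varphi_A(z,v)\}\ge\varphi_A(a,p)\ge\langle a,p\rangle. \tag{2.1}$$

We shall use three known results. The first is the following standard fact (see [BaC], Chapter 15). If $\Phi,\Psi$ are proper lower semicontinuous convex functions on a Hilbert space and their domains meet, then $(\Phi+\Psi)^*$ is the lower semicontinuous hull of the infimal convolution of $\Phi^*$ and $\Psi^*$. The second is the nonlinear Chernoff theorem.

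**Theorem 2.1** (Brezis and Pazy [BrP1, BrP2]; see [Br], Chapter IV) *Let $T_n:H\to H$ be nonexpansive, let $0<\tau_n\to0$, and put $G_n=(I-T_n)/\tau_n$. Suppose that $C$ is maximal monotone and $(I+G_n)^{-1}w\to(I+C)^{-1}w$ for every $w\in H$. Then $T_n^{[t/\tau_n]}x\to S_C(t)x$ for every $x\in\overline{\mathrm{Dom}(C)}$, uniformly for bounded $t\ge0$.*

The third combines Zorn's lemma with the fact that every minimal convex function above $\pi$ is a Fitzpatrick function.

**Theorem 2.2** (Martínez-Legaz and Svaiter [MaSv]) *If $g:H\times H\to\mathbf R\cup\{+\infty\}$ is convex and $g\ge\pi$, then $g\ge\varphi_C$ for some maximal monotone operator $C$.*

## 3 The closed extended sum

From now on $A$ and $B$ are maximal monotone in $H$. Their extended sum [RT] is
$$(A\underset{ext}{+}B)x=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$
The sets under the bar are convex, so their weak and norm closures agree. We define the *closed extended sum* $E$ by
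$$\mathrm{Gr}(E):=\bigcap_{\varepsilon>0}\overline{\mathrm{Gr}(A^\varepsilon+B^\varepsilon)},$$
with the norm closure in $H\times H$. Its graph is closed and contains those of $A+B$ and $A\underset{ext}{+}B$. Put
$$e(z,z^*):=\inf_{v\in H}\{e_A(z,v)+e_B(z,z^*-v)\}.$$
Then $e\ge0$, the function $e+\pi$ is convex, and $\mathrm{Gr}(E)$ consists of the limits of sequences along which $e\to0$.

**Standing assumption.** The function $e$ is finite somewhere. Equivalently, $\mathrm{Dom}(A^\varepsilon)\cap\mathrm{Dom}(B^\varepsilon)\ne\emptyset$ for some $\varepsilon$.

This holds whenever $\mathrm{Gr}(E)$ is nonempty, in particular if the domains of $A$ and $B$ meet. Define
$$\sigma(c,c^*):=\inf_{z,z^*}\{e(z,z^*)+\langle c-z,c^*-z^*\rangle\},$$
$$\rho(w):=\inf_{z,z^*}\{e(z,z^*)+\tfrac14\|z+z^*-w\|^2\}.$$
We call the finite number $\rho(w)\ge0$ the *defect* at $w$. Replacing $A,B$ by $A(\cdot+c)$, $B(\cdot+c)-c^*$ merely translates all these objects.

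The next proposition uses the convexity argument familiar from [BuSv2, SZ].

**Proposition 3.1** *The operator $E$ is monotone. For every $w\in H$ there is a point $c(w)\in H$ such that:*

(i) *$\sigma(c,w-c)\le\rho(w)-\|c-c(w)\|^2$ for every $c\in H$, with equality at $c=c(w)$;*

(ii) *$\rho(w)=0$ if and only if $w\in\mathrm R(I+E)$, and then $c(w)=(I+E)^{-1}w$.*

*In particular, $E$ is maximal if and only if $\rho$ vanishes identically.*

**Proof:** Let $Z,Z'\in H\times H$. Convexity of $e+\pi$ and nonnegativity of $e$ at the midpoint give
$$\pi(Z-Z')\ge-2e(Z)-2e(Z'). \tag{3.1}$$
Hence $E$ is monotone.

We may suppose $w=0$. For $Z=(z,z^*)$ put $LZ=(z-z^*)/2$ and
$$\psi(Z):=e(Z)+\tfrac14\|z+z^*\|^2=(e+\pi)(Z)+\|LZ\|^2.$$
For $0<\theta<1$ we have
$$\rho(0)\le\theta\psi(Z)+(1-\theta)\psi(Z')-\theta(1-\theta)\|LZ-LZ'\|^2.$$
Let $Z_n=(z_n,z_n^*)$ be a minimizing sequence for $\psi$. The last inequality shows that $LZ_n$ converges to a point $c(0)$ which does not depend on the sequence. Taking $Z'=Z_n$ and letting first $n\to\infty$, then $\theta\to0$, we get
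$$\psi(Z)\ge\rho(0)+\|LZ-c(0)\|^2.$$
On the other hand, expanding the squares gives
$$\sigma(c,-c)=\inf_Z\{\psi(Z)-\|c-LZ\|^2\}.$$
Thus $\sigma(c(0),-c(0))\ge\rho(0)$, and testing with $Z_n$ gives the inequality in (i).

If $(x,-x)\in\mathrm{Gr}(E)$, there is a sequence tending to this point along which $\psi\to0$. So $\rho(0)=0$ and $c(0)=x$. Conversely, if $\rho(0)=0$, then $e(Z_n)\to0$, $z_n+z_n^*\to0$ and $LZ_n\to c(0)$. Hence $(c(0),-c(0))\in\mathrm{Gr}(E)$. The last assertion follows from Minty's theorem. ∎

We now specify the approximations to be considered.

**Definition 3.2** A sequence $(A_n)$ of maximal monotone operators is *consistent with* $A$ if, whenever $v\in A^\varepsilon z$ and $\varepsilon'>\varepsilon\ge0$, there are $v_n\to v$ with $v_n\in A_n^{\varepsilon'}z$ for all large $n$.

**Remark 3.3** Consistency holds if $\limsup e_{A_n}\le e_A$ pointwise. Besides the constant sequence, we note the following examples.

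- For a bounded, self-adjoint, positive and invertible linear operator $Q$, put $A_Q:=(A^{-1}+Q)^{-1}$. This is the Yosida approximation of index one for the norm $\langle Q^{-1}x,x\rangle^{1/2}$, and $Q=\lambda I$ gives the usual approximation of index $\lambda$. It is everywhere defined, monotone and Lipschitz, with graph $\{(a+Qa^*,a^*):a^*\in Aa\}$. Hence $e_{A_Q}(z,v)\le e_A(z,v)+\frac14\langle Qv,v\rangle$. So $(A_{Q_n})$ is consistent with $A$ whenever $Q_n\to0$ in the strong operator topology.
- If $K_n:H\to H$ are monotone and continuous and tend to zero pointwise, then $(A+K_n)$ is consistent with $A$. Take $v_n=v+K_nz$.
- If $A$ is linear and skew-adjoint, then $A^\varepsilon=A$. Consistency then follows from the classical hypothesis that $A_nz\to Az$ for all $z\in\mathrm{Dom}(A)$.

**Definition 3.4** Let $0<\tau_n\to0$. Maps $U_n:H\to H$ are *$A$-steps* of size $\tau_n$ if either $U_n=S_A(\tau_n)P_A$ for all $n$, or $U_n=J_{A_n}(\tau_n)$ for a sequence $(A_n)$ consistent with $A$. An *approximating sequence* for the pair $(A,B)$ is a sequence of maximal monotone operators of one of the forms
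$$G_n=\frac{I-U_nV_n}{\tau_n}\qquad\text{or}\qquad G_n=A_n+B_n.$$
Here $U_n,V_n$ are $A$-steps and $B$-steps of size $\tau_n$, and $(A_n),(B_n)$ are consistent with $A,B$ respectively.

## 4 The Trotter–Lie formula

We attach to each step a path, which is constant in the case of a resolvent.

**Lemma 4.1** *Let $\tau>0$ and $x\in H$. Define $y$ on $[0,1]$ either by $y(\theta)=S_A(\theta\tau)P_Ax$ or by $y(\theta)=J_A(\tau)x$. Let $v\in A^\varepsilon z$ and $\kappa=\tau\|v\|+\sqrt{2\tau\varepsilon}$. Then*
$$\|y(1)-z\|^2+\|y(0)-x\|^2\le\|x-z\|^2+2\tau\int_0^1\big(\varepsilon-\langle y(\theta)-z,v\rangle\big)\,d\theta, \tag{4.1}$$
*and, for $0\le\theta\le\theta'\le1$,*
$$\|y(0)-z\|\le\|x-z\|+\kappa,\qquad\|y(\theta')-z\|\le\|y(\theta)-z\|+\kappa. \tag{4.2}$$

**Proof:** For the resolvent we have $\langle y-z,x-y-\tau v\rangle\ge-\tau\varepsilon$. This is equivalent to (4.1). It also implies $\|y-z\|^2\le\|x-\tau v-z\|^2+2\tau\varepsilon$, and hence (4.2). Taking $x=z$ and letting $\tau\to0$, we see that $z\in\overline{\mathrm{Dom}(A)}$.

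For the semigroup it follows that
$$\|y(0)-z\|^2+\|y(0)-x\|^2\le\|x-z\|^2.$$
Moreover,
$$\|y(\theta')-z\|^2\le\|y(\theta)-z\|^2+2\tau\int_\theta^{\theta'}\big(\varepsilon-\langle y(s)-z,v\rangle\big)\,ds.$$
This is obtained by differentiation when $y(0)\in\mathrm{Dom}(A)$, and by density in general. These two inequalities give (4.1) and, by Gronwall's lemma in the form of [Br], Lemme A.5, also (4.2). ∎

The following theorem does not assume that $E$ is maximal.

**Theorem 4.2** *Let $(G_n)$ be an approximating sequence for $(A,B)$, let $w\in H$, and put $u_n=(I+G_n)^{-1}w$. Then $(u_n)$ is bounded. If, along a subsequence, $u_n\rightharpoonup c$ and $\|u_n-c\|\to r$, then*
$$r^2\le\sigma(c,w-c).$$
*Consequently, $\limsup\|u_n-c(w)\|^2\le\rho(w)$.*

**Proof:** Fix $z,v,v'\in H$ and a real number $\varepsilon>e_A(z,v)+e_B(z,v')$. By consistency there are $v_n\to v$ and $v_n'\to v'$ with
$$e_{A_n}(z,v_n)+e_{B_n}(z,v_n')\le\varepsilon$$
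for large $n$. For semigroup steps we understand $A_n=A$ or $B_n=B$.

Suppose first that $G_n=(I-U_nV_n)/\tau_n$. Let $y_n^1$ be the path of the step $V_n$ applied to $u_n$, and let $y_n^2$ be the path of $U_n$ applied to $y_n^1(1)$. Then
$$y_n^2(1)=u_n+\tau_n(u_n-w). \tag{4.3}$$
Put $d_n=\|y_n^1(0)-u_n\|^2+\|y_n^2(0)-y_n^1(1)\|^2$. Adding the two inequalities (4.1) and using (4.3), we obtain
$$\langle u_n-z,u_n-w\rangle+\frac{d_n}{2\tau_n}\le\varepsilon-\int_0^1\big(\langle y_n^1(\theta)-z,v_n'\rangle+\langle y_n^2(\theta)-z,v_n\rangle\big)\,d\theta. \tag{4.4}$$
If $G_n=A_n+B_n$, the same inequality, with $y_n^1\equiv y_n^2\equiv u_n$ and without the term $d_n$, follows from the definition of the enlargements.

By (4.2), $\|y_n^i(\theta)-z\|\le\|u_n-z\|+o(1)$ uniformly in $\theta$. So the right hand side of (4.4) grows at most linearly in $\|u_n\|$, while the left hand side grows quadratically. Hence the points $u_n$ and the paths are bounded, and $d_n\to0$.

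Pass to a subsequence as in the statement. We claim that
$$y_n^1(\theta_n)\rightharpoonup c\quad\text{and}\quad y_n^2(\theta_n)\rightharpoonup c\qquad\text{for every sequence }(\theta_n)\subset[0,1]. \tag{4.5}$$
Only the product case needs proof. Consider the chain of points
$$u_n,\quad y_n^1(0),\quad y_n^1(\theta_n),\quad y_n^1(1),\quad y_n^2(0),\quad y_n^2(\theta_n),\quad y_n^2(1).$$
It suffices to treat subsequences along which all seven converge weakly and $\|u_n-z\|$ converges. By (4.2), the distance to $z$ increases by at most $o(1)$ at each link. By (4.3), the two ends of the chain differ by $o(1)$. Therefore all seven distances to $z$ have the same limit.

Let $\xi_n,\xi_n'$ be consecutive points of the chain, with weak limits $\xi,\xi'$. We show that
$$\|\xi'-z\|^2\ge\|\xi-z\|^2+\|\xi'-\xi\|^2. \tag{4.6}$$
For the two links controlled by $d_n$, and for links inside a resolvent path, we have $\xi=\xi'$. Consider a link inside a semigroup path, say that of $A$. For each $a\in\mathrm{Dom}(A)$, (4.2) applied at $a$ gives
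$$\limsup\big(\|\xi_n'-a\|^2-\|\xi_n-a\|^2\big)\le0.$$
The same expression with $z$ in place of $a$ tends to zero. Subtracting, we find
$$\langle\xi'-\xi,a-z\rangle\ge0.$$
The path lies in the weakly closed set $\overline{\mathrm{Dom}(A)}$, so we may let $a\to\xi$. This gives (4.6).

Now add the inequalities (4.6) along the chain. Both ends have weak limit $c$, so all the terms $\|\xi'-\xi\|^2$ vanish. This proves (4.5).

By (4.5), the paths converge weakly to $c$ uniformly in $\theta$. Passing to the limit in (4.4) yields
$$r^2\le\varepsilon+\langle c-z,w-c-v-v'\rangle.$$
Taking the infimum over $\varepsilon,z,v,v'$ gives $r^2\le\sigma(c,w-c)$. Finally, along our subsequence $\|u_n-c(w)\|^2\to r^2+\|c-c(w)\|^2$, which is at most $\rho(w)$ by Proposition 3.1 (i). ∎

**Theorem 4.3** *Suppose that the closed extended sum $E$ of $A$ and $B$ is maximal monotone. Let $U_n,V_n$ be $A$-steps and $B$-steps of size $\tau_n$. Then, for every $x\in\overline{\mathrm{Dom}(E)}$,*
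$$(U_nV_n)^{[t/\tau_n]}x\to S_E(t)x$$
*uniformly for bounded $t\ge0$. In particular, uniformly for bounded $t>0$,*
$$\big(S_A(t/n)P_A\,S_B(t/n)P_B\big)^nx\to S_E(t)x.$$

**Proof:** By Proposition 3.1, $\rho(w)=0$ and $c(w)=(I+E)^{-1}w$ for every $w$. Theorem 4.2 therefore supplies the hypothesis of Theorem 2.1. For the last assertion take $\tau_n=t_n/n$, where $(t_n)$ is an arbitrary bounded positive sequence. ∎

Since $E$ is monotone, it equals any maximal monotone operator which it contains. Moreover, $\partial f\underset{ext}{+}\partial g=\partial(f+g)$ by [RT], Theorem 4.4. We thus recover the two classical situations, together with their stability under consistent approximation.

**Corollary 4.4** *Theorem 4.3 applies in each of the following cases:*

(i) *the closure of $\mathrm{Gr}(A+B)$ is maximal monotone, in which case it equals $\mathrm{Gr}(E)$;*

(ii) *$A=\partial f$ and $B=\partial g$, where $f,g$ are proper lower semicontinuous convex functions whose domains meet, in which case $E=\partial(f+g)$.*

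Here is an application which requires neither a potential nor information on the pointwise sum. Let $X$ be a reflexive Banach space, continuously and densely embedded in $H$. We call $\mathcal A:X\to X^*$ an *energy operator* if it is monotone and hemicontinuous and, for some $p>1$ and $\alpha,K>0$,
$$\langle x,\mathcal Ax\rangle\ge\alpha\|x\|_X^p-K,\qquad\|\mathcal Ax\|_{X^*}\le K(1+\|x\|_X^{p-1}).$$
Its *part in $H$*, obtained by keeping the points $x$ with $\mathcal Ax\in H$, is maximal monotone by the Browder–Minty theorem.

**Corollary 4.5** *Let $A,B$ be the parts in $H$ of energy operators $\mathcal A:X\to X^*$ and $\mathcal B:Y\to Y^*$, possibly with different exponents. Then $E$ is maximal, so Theorem 4.3 applies. Its graph consists of the pairs $(x,x^*)\in(X\cap Y)\times H$ such that*
$$\langle y,\mathcal Ax\rangle+\langle y,\mathcal Bx\rangle=\langle y,x^*\rangle\qquad\text{for all }y\in X\cap Y.$$

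**Proof:** These pairs form a maximal monotone graph, by the Browder–Minty theorem on $X\cap Y$. It remains to show that each such pair $(x,x^*)$ belongs to $\mathrm{Gr}(E)$.

The annihilator in $X\times Y$ of the subspace $\{(v,-v):v\in H\}\subset X^*\times Y^*$ is the diagonal of $X\cap Y$. By the Hahn–Banach theorem, $(\mathcal Ax,\mathcal Bx-x^*)$ lies in the closure of this subspace. So there are $v_n\in H$ with $v_n\to\mathcal Ax$ in $X^*$ and $x^*-v_n\to\mathcal Bx$ in $Y^*$.

The lower semicontinuous convex function $\xi\mapsto\sup_{a\in X}\langle a-x,\xi-\mathcal Aa\rangle$ is finite on $X^*$ by the growth conditions, and hence continuous. It vanishes at $\mathcal Ax$ and majorizes $e_A(x,\cdot)$ on $H$. Thus $e_A(x,v_n)\to0$, and likewise $e_B(x,x^*-v_n)\to0$. ∎

The linear counterpart of this corollary is Simon's extension of Kato's theorem to sectorial forms, included in [Ka].

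## 5 Necessity of the maximality condition

We now show that the inequality of Theorem 4.2 is the only constraint on the limits. The first step is to insert a prescribed point into an operator while keeping control of the enlargements.

**Lemma 5.1** *For any $x,x^*\in H$ and $\lambda>0$ there is a monotone Lipschitz map $A':H\to H$ such that $A'x=x^*$ and, for all $z,v\in H$,*
$$e_{A'}(z,v)\le\max\{e_A(z,v),\langle x-z,v-x^*\rangle\}+\frac\lambda4\|v-x^*\|^2.$$

**Proof:** After translating the graph, we may assume $x=x^*=0$. Put $\varphi=\max\{\varphi_A,0\}$. Let $g$ be the largest convex function below $\varphi$ with $g(0)\le0$. Thus $g(0)=0$, and otherwise
$$g(Z)=\inf\{\theta\varphi(Z'):Z=\theta Z',\ 0<\theta\le1\}.$$
Since $\pi(\theta Z')\le\theta^2\varphi(Z')\le\theta\varphi(Z')$, we have $g\ge\pi$. Theorem 2.2 provides a maximal monotone $C$ with $\varphi_C\le g$. Hence $0\in C0$ and $e_C\le\max\{e_A,-\pi\}$. By Remark 3.3, the Yosida approximation $A'=C_{\lambda I}$ has the required properties. ∎

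**Theorem 5.2** *Let $w,c\in H$ and $r\ge0$ satisfy $r^2\le\sigma(c,w-c)$. If $H$ is finite dimensional, assume $r=0$. Let $0<\tau_n\to0$. Then there are sequences $(A_n),(B_n)$ of everywhere defined monotone Lipschitz maps, consistent with $A,B$, such that for both*
$$G_n=A_n+B_n\qquad\text{and}\qquad G_n=\frac{I-J_{A_n}(\tau_n)J_{B_n}(\tau_n)}{\tau_n},$$
*the points $u_n=(I+G_n)^{-1}w$ satisfy $u_n\rightharpoonup c$ and $\|u_n-c\|\to r$.*

**Proof:** By translation we may suppose $c=w=0$. The hypothesis then reads
$$\varphi_A(z,v)+\varphi_B(z,v')\ge r^2\qquad\text{for all }(z,v,v')\in H^3.$$
Regard the two terms as functions on $H^3$. Their domains meet by the standing assumption, and the conjugate of their sum is at most $-r^2$ at the origin. The formula for this conjugate recalled in Section 2 gives $a_n,b_n,p_n,p_n'\in H$ with
$$\|a_n\|,\ \|b_n\|,\ \|p_n+p_n'\|\le\frac1n,\qquad k_n+k_n'\le-r^2+\frac1n, \tag{5.1}$$
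where $k_n:=\varphi_A^*(p_n,a_n)$ and $k_n':=\varphi_B^*(p_n',b_n)$.

By (2.1), $k_n\ge-\|p_n\|/n$ and $k_n'\ge-\|p_n'\|/n$. Together with (5.1), this gives $|k_n|\le(\|p_n\|+2)/n$. Put $y_n=k_np_n/\|p_n\|^2$ if $\|p_n\|\ge1$, and $y_n=0$ otherwise. Then
$$y_n\to0,\qquad\langle y_n,p_n\rangle-k_n\to0.$$
If $r=0$, put $x_n=y_n$. If $r>0$, choose unit vectors $h_n\rightharpoonup0$ with $h_n\perp p_n$, and put $x_n=y_n+rh_n$. In both cases $x_n\rightharpoonup0$, $\|x_n\|\to r$ and $\langle x_n,p_n\rangle=k_n+o(1)$.

Put $q_n=-x_n-p_n$. For fixed $z,v\in H$,
$$\langle x_n-z,v-p_n\rangle=\big[\langle z,p_n\rangle+\langle a_n,v\rangle-k_n\big]-\langle z,v\rangle+o(1)\le e_A(z,v)+o(1),$$
because the bracket is at most $\varphi_A(z,v)$. Similarly, by (5.1),
$$\begin{aligned}\langle x_n-z,v-q_n\rangle&=r^2+k_n+\langle z,p_n'\rangle-\langle z,v\rangle+o(1)\\&\le\big[\langle z,p_n'\rangle+\langle b_n,v\rangle-k_n'\big]-\langle z,v\rangle+o(1)\\&\le e_B(z,v)+o(1).\end{aligned}$$
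Choose $\lambda_n>0$ with $\lambda_n(1+\|p_n\|^2+\|q_n\|^2)\to0$. Apply Lemma 5.1 to $A$ at $(x_n,p_n)$ and to $B$ at $(x_n,q_n)$. By the last two estimates, the resulting sequences $(A_n),(B_n)$ are consistent with $A,B$. Also $x_n+A_nx_n+B_nx_n=0$, which proves the assertion for the sums.

For fixed $j$, the Lipschitz continuity of $A_j$ and $B_j$ gives
$$\frac{x_j-J_{A_j}(\tau)J_{B_j}(\tau)x_j}{\tau}\to A_jx_j+B_jx_j=-x_j\qquad\text{as }\tau\to0.$$
Replace $(A_n,B_n,x_n)$ by $(A_{j(n)},B_{j(n)},x_{j(n)})$, where $j(n)\to\infty$ sufficiently slowly. All the previous properties are preserved, and now $x_n+G_nx_n\to0$ for the product operators as well. Since resolvents are nonexpansive, $u_n-x_n\to0$. ∎

Take $c=c(w)$ and $r^2=\rho(w)$. Together with Theorem 4.2, this identifies the defect as a worst-case error.

**Corollary 5.3** *If $H$ is infinite dimensional, then for every $w\in H$*
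$$\rho(w)=\min_{x\in H}\ \sup_{(G_n)}\ \limsup_{n\to\infty}\|(I+G_n)^{-1}w-x\|^2,$$
*where the supremum runs over all approximating sequences for $(A,B)$. The minimum is attained at $x=c(w)$.*

We can now prove the announced equivalence.

**Theorem 5.4** *Let $A,B$ be maximal monotone operators in an infinite dimensional Hilbert space, with $\mathrm{Dom}(A^\varepsilon)\cap\mathrm{Dom}(B^\varepsilon)\neq\emptyset$ for some $\varepsilon$. The following are equivalent:*

(a) *the closed extended sum of $A$ and $B$ is maximal monotone;*

(b) *for every approximating sequence $(G_n)$ and every $w\in H$, the sequence $(I+G_n)^{-1}w$ converges strongly;*

(c) *for every $f\in H$, and all $A$-steps $U_n$ and $(B-f)$-steps $V_n$ of size $1/n$, there is at least one $x\in H$ such that $(U_nV_n)^{[nt]}x$ converges strongly for every $t\ge0$.*

**Proof:** The equivalence of (a) and (b) follows from Proposition 3.1 and Theorems 4.2 and 5.2. The closed extended sum of $A$ and $B-f$ is $E-f$, so (a) implies (c) by Theorem 4.3.

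Suppose that (a) fails. Choose $w$ with $r^2:=\rho(w)>0$, and put $c=c(w)$ and $f=w-c$. For the pair $(A,B-f)$, the function $\sigma$ takes the value $r^2$ at $(c,0)$. Apply Theorem 5.2 to this pair, with $c$ in place of $w$ and $\tau_n=1/n$. We obtain steps $U_n,V_n$ and points $u_n$ such that $T_n=U_nV_n$ and $g_n=c-u_n$ satisfy
$$T_nu_n=u_n-\frac{g_n}{n},\qquad g_n\rightharpoonup0,\qquad\|g_n\|\to r.$$
Let $x\in H$ be arbitrary. Since $T_n$ is nonexpansive,
$$\|T_n^kx-u_n\|^2+\frac2n\langle T_n^kx-u_n,g_n\rangle\le\|T_n^{k-1}x-u_n\|^2. \tag{5.2}$$
Also $\|T_n^kx-u_n\|\le\|x-u_n\|+k\|g_n\|/n$. Hence the functions $x_n(t)=T_n^{[nt]}x$ are uniformly bounded on bounded intervals. Fix a positive integer $N$ and sum (5.2) over $1\le k\le nN$. This gives
$$2N\|g_n\|^2+2\int_{1/n}^{N+1/n}\langle x_n(t)-c,g_n\rangle\,dt\le\|x-u_n\|^2.$$
If $x_n(t)$ converged strongly for every $t$, the integral would tend to zero by dominated convergence. We would get $2Nr^2\le\|x-c\|^2+r^2$ for every $N$, which is impossible. So (c) fails. ∎

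The preceding proof exploits a loss of compactness. Apart from one degenerate case, non-maximality also produces distinct strong limits, and this holds in every dimension. Let $M$ be the operator with graph $\{\sigma\ge0\}$. The affine exception below resembles the one found in [MSv] for extensions to the bidual.

**Proposition 5.5** *Let $H$ have any dimension, and suppose that $E$ is not maximal. Then either $M$ is maximal monotone with affine graph, or there are $w\in H$ and two approximating sequences whose resolvents at $w$ converge strongly to different points.*

**Proof:** Suppose that the second possibility fails. By Theorem 5.2 with $r=0$, for each $w$ the only $c$ with $\sigma(c,w-c)\ge0$ is $c(w)$. By Theorem 4.2, $c(\cdot)$ is then a pointwise weak limit of resolvents. It is therefore firmly nonexpansive, and $M$ is maximal monotone.

The function $\pi-\sigma$ is a supremum of affine functions, so $D=\{\sigma>-\infty\}$ is convex. Since $E$ is not maximal, there is $Z_0$ with $\sigma(Z_0)>0$. Let $Z\in D$. Convexity of $\pi-\sigma$ and continuity of $\pi$ show that $Z_0+\theta(Z-Z_0)\in\mathrm{Gr}(M)$ for all small $\theta>0$. Hence $\pi(Z-Z')\ge0$ for all $Z,Z'\in D$. As $D$ is convex, its affine hull is monotone too. This hull contains $\mathrm{Gr}(M)$, and so equals it. ∎

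For linear operators the general approximations of Theorem 5.2 are not needed. It suffices to let the norm vary in the regularization which defines the variational sum.

**Theorem 5.6** *Let $A,B$ be single-valued linear maximal monotone operators. Then $E$ is maximal if and only if*
$$(I+A_{Q_n}+B_{Q_n'})^{-1}w$$
*converges strongly for every $w\in H$ and all sequences $(Q_n),(Q_n')$ of bounded, self-adjoint, positive and invertible operators tending to zero in the strong operator topology.*

**Proof:** If $E$ is maximal, apply Remark 3.3 and Theorem 4.2.

Conversely, suppose that $s:=\rho(w)>0$, and put $c=c(w)$. Consider the translated operators $\tilde A=A(\cdot+c)$ and $\tilde B=B(\cdot+c)-(w-c)$. On a closed affine monotone graph the function $\pi$ is convex. By biconjugation, $\varphi_{\tilde A}^*(p,a)$ therefore equals $\langle a,p\rangle$ if $p=\tilde Aa$, and $+\infty$ otherwise. The same holds for $\tilde B$. So (5.1), with $s$ in place of $r^2$, gives $a_n,b_n\to0$ such that $p_n=\tilde Aa_n$ and $p_n'=\tilde Bb_n$ satisfy
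$$p_n+p_n'\to0,\qquad\gamma_n:=\langle b_n-a_n,p_n\rangle\ge s-o(1).$$
In particular, $\|p_n\|\to\infty$.

The unit vectors $p_m/\|p_m\|$ are the images under $A$ of the vectors $(a_m+c)/\|p_m\|$, which tend to zero. Since $A$ is single-valued with weakly closed graph, these unit vectors tend weakly to zero. Choosing $m=m(n)$ large enough, we obtain $g_n\to0$ and unit vectors $h_n=Ag_n\rightharpoonup0$ with
$$\langle g_n,p_n\rangle\to0,\qquad\langle h_n,p_n\rangle\to0.$$
Put $r=\sqrt s/2$ and
$$x_n=\tfrac12(a_n+b_n)-rh_n,\qquad\alpha_n=a_n+rg_n,\qquad\alpha_n^*=\tilde A\alpha_n=p_n+rh_n.$$
Then $x_n+\alpha_n^*+p_n'\to0$, and
$$\langle x_n-\alpha_n,\alpha_n^*\rangle=\tfrac12\gamma_n-r^2+o(1),\qquad\langle x_n-b_n,p_n'\rangle=\tfrac12\gamma_n+o(1).$$
Both quantities are at least $s/4-o(1)$.

Choose $\delta_n>0$ with $\delta_n(1+\|\alpha_n^*\|^2)\to0$, and put $d_n=x_n-\alpha_n-\delta_n\alpha_n^*$. For large $n$ define
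$$Q_nv=\delta_nv+\frac{\langle d_n,v\rangle}{\langle d_n,\alpha_n^*\rangle}\,d_n.$$
The denominators are bounded below by a positive constant, and $d_n\rightharpoonup0$. So the operators $Q_n$ are positive and invertible and tend strongly to zero. Also $Q_n\alpha_n^*=x_n-\alpha_n$, which means that $A_{Q_n}(c+x_n)=\alpha_n^*$. In the same way we obtain $Q_n'$ with $B_{Q_n'}(c+x_n)=w-c+p_n'$. Hence
$$(I+A_{Q_n}+B_{Q_n'})(c+x_n)\to w.$$
The resolvents at $w$ thus differ from $c+x_n$ by $o(1)$. Since $x_n\rightharpoonup0$ and $\|x_n\|\to r>0$, they do not converge strongly. ∎

For skew-adjoint $A,B$ the enlargements are trivial, and $E$ is the closure of $A+B$. In this case Theorems 5.4 and 5.6 say that the maximality of this closure, which is Trotter's hypothesis, is necessary as well as sufficient for stable convergence.

**Remark 5.7** The approximations cannot be omitted from Theorem 5.4. This is shown by an example of a kind going back to Chernoff [Ch]. Regard $L^2(\mathbf R;\mathbf C)$ as a real Hilbert space. Let $W$ be a real, locally integrable function which is square integrable on no interval, and let $\Phi$ be a primitive of $W$. The operators $A=d/dx$ and $B=-e^{i\Phi}Ae^{-i\Phi}$ are skew-adjoint. A function $u$ in both domains is continuous and satisfies $Wu\in L^2$, so $u=0$. Hence $\mathrm{Gr}(E)=\{(0,0)\}$.

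On the other hand, $S_A(\tau)S_B(\tau)$ is multiplication by $\exp\big(-i\int_{x-\tau}^xW\big)$. By Lebesgue's differentiation theorem, the Trotter–Lie products converge strongly to multiplication by $e^{-itW}$. By Duhamel's formula they still converge after a constant is added to $B$. So the Trotter–Lie sum exists here, but by Theorem 5.4 it is not stable.
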